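\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Ls}{L_{\mathit{safe}}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\sh}{\mathbf{0}}
\newcommand{\lo}{\mathbf{1}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathrm{PP}}

\title{\LARGE\bf Deterministic Publicly Known Edit Functions for Opacity Enforcement: Undecidability under Modular Insertion and Ackermann-Completeness under Bounded Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
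This paper studies whether opacity of a modular discrete event system can be enforced by a deterministic edit function that is safe whether or not the intruder knows it. We adopt the constraints of the compositional method of Mohajerani, Ji and Lafortune: the number of consecutive erasures is bounded, and an event may be inserted only if all of its components take part in the event being edited. We show that whenever such a function exists, a finite-state one exists and can be computed. If the number of insertions per event is bounded, existence is decidable and Ackermann-complete. Hardness already holds for one automaton, no erasures and one insertion per event. If insertions are unbounded, existence is undecidable, for every fixed erasure bound and already for three deterministic components over three events. All these results rest on counting the histories of the system that produce the same output.
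\end{abstract}

\section{INTRODUCTION}

A system is opaque if an intruder who knows its model and watches its output can never be certain that a secret state has been reached~\cite{bryans,saboori}. Many variants of this property have been studied for discrete event systems; see~\cite{yin} for a recent overview and~\cite{masopust} for the complexity of verification in modular systems.

A system that is not opaque can be protected by changing its output. Insertion functions~\cite{wu14} add fictitious events, and edit functions~\cite{wu18} may also erase genuine ones. Versions with a bound on the length of each insertion appear in~\cite{wudai,tai}, and a version in which the editor and the intruder observe different events appears in~\cite{duan}. The basic requirement, \emph{private safety}, is that every edited output looks like a harmless behavior of the unedited system. It protects only against an intruder who is unaware of the edit function.

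\emph{Public safety} is the corresponding requirement for an intruder who knows the function: every output of a revealing behavior must also be the output of a harmless one. Ji, Wu and Lafortune~\cite{ji18} showed that, for unconstrained insertion, both requirements can be met whenever private safety can. Ji and Lafortune~\cite{ji17} gave a game-based synthesis algorithm for deterministic edit functions under state-based constraints, and Ji, Yin and Lafortune~\cite{ji19} turned to nondeterministic edit functions.

The starting point of this work is the compositional method of Mohajerani, Ji and Lafortune~\cite{mjl}, which treats private safety only. Its edit functions obey two constraints. The first is a bound on consecutive erasures. The second arises from synchronizing the edit structures of the components: an event can be inserted only if all of its components take part in the genuine event being edited. We call this \emph{modular insertion}. In~\cite{mjl} the resulting loss of edit decisions is accepted as the price of efficiency. We ask whether edit functions of this kind can be made public, and we prove the following for deterministic functions that must be both privately and publicly safe.
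\begin{enumerate}
\item If a solution exists, then a finite-state solution exists and can be computed (Theorems~\ref{thm:cert} and~\ref{thm:upper}).
\item With unbounded modular insertion, existence is undecidable. This holds for every fixed erasure bound, with three components and three events (Theorem~\ref{thm:undec}).
\item With a bound on the number of insertions per event, existence is decidable and Ackermann-complete. It is not primitive recursive even for one automaton, no erasures and one insertion per event (Theorem~\ref{thm:ack}).
\end{enumerate}
Hence no terminating algorithm, compositional or monolithic, can tell whether the edit decisions retained in~\cite{mjl} suffice against an informed intruder. To our knowledge, neither decidability under bounded insertion nor either lower bound was known.

Several ideas come from elsewhere. Van der Meyden and Wilke~\cite{meyden} used lossy counter machines to prove undecidability of synthesis from specifications in a logic of knowledge and time, and we take from that work the idea of storing a counter in a number of indistinguishable histories. There the specification is part of the input, whereas here it is one fixed invariant. Our finite certificates follow the self-covering trees used for well-structured systems and energy games~\cite{finkel,energy}. The complexity bounds use~\cite{figueira,schnoebelen}, and Lemma~\ref{lem:mayr} adapts an argument of Mayr~\cite{mayr}.

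The remainder has five parts. Section~\ref{sec:model} fixes the model. Section~\ref{sec:idea} outlines the method with an example. Section~\ref{sec:upper} reduces edit functions to finite certificates. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{MODELING FORMALISM AND BACKGROUND}\label{sec:model}

\subsection{Modular Systems and their Safe Language}

A \emph{modular system} consists of finite nondeterministic automata $G_1,\ldots,G_n$. Component $G_i$ has a set $\Sigma_i$ of observable events and a set of secret states, and it may have unobservable transitions. The composition $G=G_1\|\cdots\|G_n$ synchronizes on shared observable events. A state of $G$ is secret if one of its coordinates is secret. We write $\Sigma=\bigcup_i\Sigma_i$, assumed nonempty, and $L\subseteq\Sigma^*$ for the observable language of $G$. The \emph{domain} of an event $\alpha$ is $\dom(\alpha)=\{i\mid\alpha\in\Sigma_i\}$.

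The observer $det(G)$ is given by the subset construction. Removing its states that consist of secret states only gives the desired observer $det_d(G)$, whose language is denoted by $\Ls$. Strings in $\Ls$ are \emph{safe}, and strings in $L\setminus\Ls$ are \emph{unsafe}. Both $L$ and $\Ls$ are prefix-closed. We assume that the empty string $\epsilon$ is safe, since otherwise no enforcement is possible.

\subsection{Edit Functions and Public Safety}

\begin{definition}
A (deterministic) \emph{edit function} $f$ assigns a \emph{round} to every $s\alpha\in L$ with $\alpha\in\Sigma$. A round is a finite sequence of insertions, spelling a string $u\in\Sigma^*$, followed by the decision to pass or to erase $\alpha$. The output is defined by $f(\epsilon)=\epsilon$, by $f(s\alpha)=f(s)u\alpha$ if $\alpha$ is passed, and by $f(s\alpha)=f(s)u$ if it is erased. The function is \emph{finite-state} if its rounds are computed by a finite automaton that reads the input.
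\end{definition}

\begin{definition}\label{def:adm}
Let $k\in\mathbb N$ and $\ell\in\mathbb N\cup\{\infty\}$. An edit function is \emph{$(k,\ell)$-admissible} if the following hold.
\begin{itemize}
\item[(C1)] If $\beta$ is inserted in a round of $\alpha$, then $\dom(\beta)\subseteq\dom(\alpha)$.
\item[(C2)] On no input are $k+1$ consecutive decisions erasures.
\item[(C3)] No round has more than $\ell$ insertions.
\end{itemize}
\end{definition}

Condition (C1) is modular insertion. It describes the insertions that survive the synchronization in~\cite[Sec.~IV-B]{mjl}, and it is void for a single component. Condition (C2) is the constraint of~\cite[Sec.~V]{mjl}, in which an insertion or a pass resets the count of erasures. The setting of~\cite{mjl} is thus $\ell=\infty$.

\begin{definition}
An edit function $f$ is \emph{privately safe} if $f(L)\subseteq\Ls$. It is \emph{publicly safe} if every unsafe $s$ has a \emph{cover}, that is, a safe $t$ with $f(t)=f(s)$. It is \emph{PP-enforcing} if it has both properties~\cite{ji18}.
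\end{definition}

The problem $\PP(k,\ell)$ asks whether a given modular system has a $(k,\ell)$-admissible PP-enforcing edit function. We also call $f$ \emph{weakly publicly safe} if for every unsafe $s$ there is a safe $t$ such that $f(s)$ is a prefix of $f(t)$.

\subsection{Bad Sequences and Reset Machines}

Let $\mathrm{Ack}$ be the Ackermann function. The class \textsc{Ackermann} contains the problems solvable in time $\mathrm{Ack}(p(x))$ on inputs of size $x$, for some primitive recursive $p$. Completeness refers to primitive recursive many-one reductions. The class is closed under complement, and its complete problems are not primitive recursive~\cite{schmitz}.

A sequence $v_0,v_1,\ldots$ in $\mathbb N^d$ is \emph{bad} if there are no $i<j$ with $v_i\le v_j$ componentwise. By Dickson's lemma, every bad sequence is finite.

\begin{fact}[\cite{figueira,schmitz}]\label{fact:length}
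There is a primitive recursive $p$ such that a bad sequence in $\mathbb N^d$, in which all entries of $v_i$ are at most $B^i$, has length at most $\mathrm{Ack}(p(d,B))$.
\end{fact}

A \emph{reset machine} has finitely many control states, an initial state $q_0$, counters $1,\ldots,d$ with values in $\mathbb N$, and finitely many instructions $(q,op,q')$. The operation $op$ is $\mathrm{inc}\,r$, $\mathrm{dec}\,r$ or $\mathrm{reset}\,r$ for a counter $r$. A decrement is enabled only if the counter is positive, and a reset sets it to zero. The machine may be nondeterministic. An \emph{$N$-run} is an infinite run from $q_0$ with initial counter values $(N,0,\ldots,0)$.

\begin{fact}[\cite{schnoebelen,schmitz}]\label{fact:hard}
Deciding whether a reset machine has a $0$-run is \textsc{Ackermann}-hard.
\end{fact}

\section{COUNTING-BASED METHODOLOGY}\label{sec:idea}

The usual way to obtain public safety is to leave safe strings unchanged, so that an edited string is covered by its own output. Modular insertion can make this impossible.

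\begin{example}\label{ex:shift}
Let $\Sigma_1=\{\alpha,\gamma\}$ and $\Sigma_2=\{\alpha\}$, where $G_2$ is one non-secret state with a self-loop. Let $L$ consist of the prefixes of $\alpha^j\gamma$ for $j\ge1$, and let $\alpha\gamma$ be the only unsafe string. Take $k=0$ and $\ell=\infty$.

Without (C1), one can map $\alpha\gamma$ to $\alpha\alpha\gamma$ and change nothing else, which is PP-enforcing. With (C1), $\alpha$ cannot be inserted in a round of $\gamma$. Private safety then forces $f(\alpha)=\alpha^i$ with $i\ge2$, and doubling the first $\alpha$ achieves it. Now $f(\alpha\gamma)=\alpha^i\gamma$, while the output of every safe string $\alpha^j\gamma$ begins with $\alpha^{i+1}$. Thus no privately safe admissible function is publicly safe.
\end{example}

When covers are not free, their number matters. A deterministic function gives each input one output. If two unsafe inputs have the same output so far and are about to produce different outputs, two different safe inputs are needed to follow them. A state estimate does not record how many safe inputs are available. Our method has three steps.
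\begin{enumerate}
\item We group the runs of an edit function by their output. The erasure bound makes each group finite.
\item We observe that a group can imitate any smaller group with the same set of states. Dickson's lemma then folds every solution into a finite one.
\item Conversely, we use the sizes of groups as counters. The shift in Example~\ref{ex:shift} prevents outputs from covering themselves, and one unbounded insertion chooses the initial counter value.
\end{enumerate}

\section{FROM EDIT FUNCTIONS TO FINITE CERTIFICATES}\label{sec:upper}

Fix a modular system and bounds $k$ and $\ell$.

\subsection{Plans and crowds}

We use a variant $T$ of the three-player observer of~\cite{ji19,mjl}. A \emph{$Y$ state} of $T$ is a tuple $(x_d,x_f,\eta,j)$. Here $x_d$ is a state of $det_d(G)$, $x_f$ is a state of $det(G)$, the flag $\eta$ says whether the input so far is safe, and $j\le k$ counts erasures. A \emph{$Z$ state} also records a pending event $\alpha$ and, if $\ell$ is finite, the number of insertions in the current round. Initially both observers are in their initial states, the flag is safe, and $j=0$. There are four kinds of transitions.
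\begin{itemize}
\item An \emph{input} $\alpha$ leaves a $Y$ state if $\alpha$ is defined at $x_f$. It updates $x_f$ and $\eta$ and leads to a $Z$ state with $\alpha$ pending.
\item An \emph{insertion} of $\beta$ leaves a $Z$ state if $\beta$ is defined at $x_d$ and (C1) and (C3) permit it. It updates $x_d$ and the insertion count, sets $j=0$, leads to a $Z$ state, and \emph{emits} $\beta$.
\item A \emph{pass} leaves a $Z$ state if the pending $\alpha$ is defined at $x_d$. It updates $x_d$, sets $j=0$, leads to a $Y$ state, and emits $\alpha$.
\item An \emph{erasure} leaves a $Z$ state if $j<k$. It increments $j$ and leads to a $Y$ state.
\end{itemize}
Inputs and erasures emit nothing.

A privately safe admissible function $f$ is the same thing as a \emph{run tree}. This is a tree of paths of $T$ from the initial state that contains all inputs at each $Y$ node, exactly one transition at each $Z$ node, and no infinite sequence of insertions. Its $Y$ nodes correspond to the strings $s\in L$, and the path to $s$ emits $f(s)$.

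\begin{definition}
A \emph{plan} from a state of $T$ is a tree of paths from that state, with all inputs at each $Y$ node and exactly one transition at each $Z$ node, in which every branch is cut just after its first emitting transition. A node reached by emitting $\beta$ is a \emph{$\beta$-exit}. All other nodes are \emph{inner}.
\end{definition}

A branch of a plan has at most $k$ erasures, and so at most $k+1$ inputs. Hence there are finitely many plans, each with at most $B=|\Sigma|^{k+1}$ exits.

\begin{definition}\label{def:crowd}
A \emph{token} is an object that carries a state of $T$. A \emph{crowd} on a finite set of tokens assigns to each token a plan from its state. The crowd is \emph{covered} if, whenever one of its plans has an unsafe inner $Y$ node, one of its plans has a safe inner $Y$ node.
\end{definition}

A run tree decomposes into crowds. Let $I_\epsilon$ contain its root. For $w\neq\epsilon$, let $I_w$ be the set of nodes whose path emits $w$ and ends in an emitting transition. Below each node of $I_w$ the run tree determines a plan, and these plans form a crowd $C_w$. The set $I_{w\beta}$ consists of the $\beta$-exits of $C_w$, so $|I_w|\le B^{|w|}$.

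\begin{lemma}\label{lem:covered}
A privately safe admissible function is publicly safe if and only if all of its crowds $C_w$ are covered.
\end{lemma}

\emph{Proof:} The strings $s$ with $f(s)=w$ are exactly the inner $Y$ nodes of the plans in $C_w$. \QEDA

\subsection{Certificates}

For finite token sets, write $I\sqsubseteq J$ if there is a state-preserving surjection from $J$ onto $I$. Equivalently, the same states occur in both sets, and each occurs at least as often in $J$ as in $I$. Let $Q_T$ be the state set of $T$. Represent a token set by the multiplicity of each state, together with one bit per state that is $1$ when the state is absent. Then $\sqsubseteq$ is the componentwise order on these vectors in $\mathbb N^{2|Q_T|}$.

\begin{definition}\label{def:cert}
A \emph{certificate} consists of a finite tree $W\subseteq\Sigma^*$ in which every non-leaf has all $|\Sigma|$ children, a token set $I_w$ for each $w\in W$, and a covered crowd $C_w$ on $I_w$ for each non-leaf $w$, such that:
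\begin{enumerate}
\item $I_\epsilon$ is one token carrying the initial state of $T$;
\item $I_{w\beta}$ is the set of $\beta$-exits of $C_w$, where exits of different tokens are distinct;
\item each leaf $w$ has a designated proper prefix $\hat w$ with $I_{\hat w}\sqsubseteq I_w$;
\item if $\ell=\infty$, then for each leaf $w$, no path through the plans from a token of $I_{\hat w}$ to a token of $I_w$ consists of insertions only.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:cert}
For every modular system, $k\in\mathbb N$ and $\ell\in\mathbb N\cup\{\infty\}$, the following are equivalent.
\begin{itemize}
\item[(i)] A $(k,\ell)$-admissible PP-enforcing function exists.
\item[(ii)] A certificate exists.
\item[(iii)] A finite-state $(k,\ell)$-admissible PP-enforcing function exists.
\end{itemize}
The function in (iii) can be computed from a certificate.
\end{theorem}

\emph{Proof:} Clearly (iii) implies (i).

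(i)$\Rightarrow$(ii). Take the sets $I_w$ and crowds $C_w$ of a solution. The crowds are covered by Lemma~\ref{lem:covered}. We choose lengths $0=n_0<n_1<\cdots$. If $\ell$ is finite, let $n_i=i$. If $\ell=\infty$, choose $n_{i+1}$ so that no token at an output of length $n_i$ is directly followed in the run tree by $n_{i+1}-n_i$ consecutive insertions. This is possible because there are finitely many such tokens and every round is finite.

Cut each branch of $\Sigma^*$ at the first string $w$ that has some length $n_j$ and has a prefix $\hat w$ of some length $n_i<n_j$ with $I_{\hat w}\sqsubseteq I_w$. By Dickson's lemma every infinite branch is cut, so by K\"onig's lemma the remaining tree is finite. Conditions 1)--3) hold by construction, and 4) holds by the choice of the lengths.

(ii)$\Rightarrow$(iii). For each leaf $w$, fix a state-preserving surjection $\varphi_w\colon I_w\to I_{\hat w}$. The memory of the new function is a node of a plan in the certificate. It starts at the root of the plan in $C_\epsilon$ and follows its current plan up to an exit $x\in I_w$. If $w$ is not a leaf, it continues with the plan of $x$ in $C_w$. Otherwise it \emph{jumps} to the plan of $\varphi_w(x)$ in $C_{\hat w}$. Jumps preserve the state of $T$, so the function follows transitions of $T$ and accepts every input.

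We show that every round ends. For finite $\ell$, this is built into $T$. Let $\ell=\infty$ and suppose a round is infinite. Its insertions trace an infinite walk in $W$ with jump targets $v_1,v_2,\ldots$. After the jump to $v_i$, the walk descends to a leaf $w$ with $\hat w=v_{i+1}$. Thus $v_i$ and $v_{i+1}$ are both prefixes of $w$. Their lengths cannot decrease forever, so $v_i$ is a prefix of $v_{i+1}$ for some $i$. The walk then descends from $\hat w$ to $w$ without a jump and by insertions only, which contradicts 4). The function is therefore well defined, admissible and privately safe.

Define $\nu(\epsilon)=\epsilon$. Let $\nu(u\beta)$ be $\nu(u)\beta$ if this is not a leaf, and its designated prefix otherwise. We claim that the crowd of the new function at output $u$ consists of copies of the plans of $C_{\nu(u)}$, with at least one copy for each token of $I_{\nu(u)}$. This holds for $u=\epsilon$. If it holds for $u$, then the tokens at $u\beta$ are copies of the tokens of $I_{\nu(u)\beta}$, and each of these occurs. Since the maps $\varphi_w$ are surjective, the claim follows for $u\beta$. Repeating plans does not affect whether a crowd is covered. By Lemma~\ref{lem:covered} the function is publicly safe. \QEDA

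Theorem~\ref{thm:cert} turns synthesis into a search for a finite object.

\begin{theorem}\label{thm:upper}
There is a procedure that, given a modular system, $k$ and $\ell$, returns a finite-state solution of $\PP(k,\ell)$ whenever a solution exists. For finite $\ell$, existence is decidable and belongs to \textsc{Ackermann}, even when $k$ and $\ell$ are part of the input.
\end{theorem}

\emph{Proof:} The conditions of Definition~\ref{def:cert} can be checked effectively, so the procedure enumerates candidates until it finds a certificate.

Let $\ell$ be finite, and consider the certificate built in the proof of (i)$\Rightarrow$(ii). Along each branch, the vectors of the non-leaves form a bad sequence in $\mathbb N^{2|Q_T|}$ whose $i$-th term has entries at most $B^i$. Both $|Q_T|$ and $B$ are elementary in the input size. Fact~\ref{fact:length} therefore gives an Ackermannian bound $H$ on the height. All candidates of height at most $H$ can be examined in time elementary in $H$ and the input size. \QEDA

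\section{FROM RESET MACHINES TO MODULAR SYSTEMS}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved. For unbounded insertion we need the following version of a result of Mayr~\cite{mayr}.

\begin{lemma}\label{lem:mayr}
From a two-counter Minsky machine one can compute a reset machine that has an $N$-run for some $N$ if and only if the Minsky machine halts from zero counters.
\end{lemma}

\emph{Proof:} Counter 1 is a budget, counters 2 and 3 are those of the Minsky machine, and counter 4 is a clock. To \emph{move} a unit is to decrement one counter and then increment another.

Each simulated instruction first moves a unit from the budget to the clock. An increment then moves a unit from the budget to its counter. A conditional decrement either moves a unit from its counter to the budget, or resets that counter and takes the zero branch. On reaching the halting state, the machine treats $r=2,3,4$ in turn: it moves any number of units from $r$ to the budget and then resets $r$. It then starts a new pass of the simulation.

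If the Minsky machine halts after $h$ steps, exact passes can be repeated forever from $N=2h$.

Conversely, consider an $N$-run. The sum of the counters, measured between moves, never increases, and it decreases when a nonzero counter is reset. Every pass is finite, because the clock is bounded by $N$ and each final loop decreases a counter. So there are infinitely many passes, and one of them resets no nonzero counter. That pass is an exact halting computation. \QEDA

\subsection{The construction}

Fix $k$ and a reset machine $\mathcal M$. Put $K=k+1$ and $M=K(K+1)$. The events are $a$, $b$ and $c$.

For $m\ge K$, the \emph{cell} $[m]$ is the string $a^{m-1}bc^K$. The \emph{short} cell is $\sh=[K]$, and the \emph{long} cell is $\lo=[M]$.

The set $\Lambda$ of \emph{labels} consists of the instructions of $\mathcal M$ and two symbols $\stp$ and $\go$. We order it with $\go$ last. The code $\code\lambda$ of a label consists of $|\Lambda|$ cells: a long one in the position of $\lambda$, and short ones elsewhere. The code $\code*$ of the \emph{blank} $*$ consists of $|\Lambda|$ short cells. Sequences are coded by concatenation. Inserting $a$'s can turn a blank into any label.

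Next we define a deterministic automaton that reads pairs of symbols. Its states are a final dead end and the pairs $(q,r)$, where $q$ is a control state of $\mathcal M$ and $r\in\{0,\ldots,d\}$ is a \emph{type}. For each instruction $\lambda=(q,op,q')$, it has the following transitions from $(q,r)$.
\begin{itemize}
\item[(R1)] $\lambda\,\go$ leads to $(q',r)$, unless $op$ is $\mathrm{dec}\,r$ or $\mathrm{reset}\,r$.
\item[(R2)] $\lambda\,\stp$ leads to the dead end, if $r=0$ and $op$ is not a decrement.
\item[(R3)] $\lambda\,*$ leads to $(q',r')$, if $r=0$ and $op=\mathrm{inc}\,r'$.
\item[(R4)] $\lambda\,*$ leads to $(q',r)$, if $op=\mathrm{dec}\,r$.
\end{itemize}

\begin{definition}\label{def:strings}
We use three families of strings.
\begin{itemize}
\item A \emph{secret string} is $c^K\,\sh\,\lo\,\code z$, where $z=(*\,\go)^j$ or $z=(*\,\go)^j*\stp$ for some $j\ge0$.
\item A \emph{decoy} is $c^K\,[m]\,\sh\,\code z$, where $m\ge M$ and $z$ is a sequence of pairs that can be read from $(q_0,0)$ if $m=M$, and from $(q_0,1)$ if $m>M$. Its type is that of the state reached, unless this is the dead end.
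\item A \emph{display} is $c^i\,[m]\,\lo\,\code z$, where $i\ge2K$, $m\ge M$ and $z\in\Lambda^*$.
\end{itemize}
Let $S$ be the set of prefixes of the strings $ua^h$, where $h\ge0$ and $u$ is a decoy or display truncated after one of its cells. Let $R$ be the union of $S$ and the set of prefixes of secret strings.
\end{definition}

Let $G_2$ be a deterministic automaton over $\{a,b,c\}$ with language $R$, whose secret states are reached exactly by the strings of $R\setminus S$. It can be built in polynomial time for fixed $k$. Let $G_1$ and $G_3$ each have one non-secret state with self-loops, over $\Sigma_1=\{a,b\}$ and $\Sigma_3=\{c\}$ respectively. The resulting system $\mathcal G_{\mathcal M}$ has
\[
L=R,\qquad \Ls=S,
\]
with $\dom(a)=\dom(b)=\{1,2\}$ and $\dom(c)=\{2,3\}$. Its unsafe strings are the prefixes of secret strings that contain a $b$.

The edit function chooses a run of $\mathcal M$ by filling the blanks of the secret strings. Counter $r$ is represented by the decoys of type $r$ that share their output. At a decrement, one of these decoys must be given up to cover the branch $\stp$.

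\subsection{Correctness of the construction}

\begin{proposition}\label{prop:complete}
If $\mathcal M$ has an $N$-run, then $\mathcal G_{\mathcal M}$ has a $(0,K^2+N)$-admissible PP-enforcing function.
\end{proposition}

\emph{Proof:} Let $\lambda_1\lambda_2\cdots$ be the instructions of the run. The function $f$ erases nothing and inserts $c^K$ before the first event. On inputs beginning with $c^{K+1}$ it does nothing else. On the other inputs it lengthens cells, by inserting $a$'s in rounds of $b$, as follows.
\begin{itemize}
\item The first cell $[m]$ becomes $[\max(m,M+N)]$, and the second cell becomes long.
\item Codes of labels are unchanged.
\item The $j$-th blank of a secret string becomes $\lambda_j$.
\item A blank of a decoy becomes $\go$, except for certain blanks of rule (R4), chosen below, which become $\stp$.
\end{itemize}
This can be done online. In a secret string and in (R4), the preceding input determines that the next code is a blank. In (R3), a blank is recognized at the $b$ of its last cell, which is the cell that must be lengthened to obtain $\go$.

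Condition (C1) holds, and a round has at most $M+N-K=K^2+N$ insertions. Every secret string, decoy and display is mapped cell by cell to a display, and trailing $a$'s are passed. Hence $f$ is privately safe.

Call a decoy with $j$ pairs \emph{live} if its output is
\[
c^{2K}\,[M+N]\,\lo\,\code{\lambda_1\,\go\cdots\lambda_j\,\go}.
\]
We maintain the following invariant. Among the live decoys with $j$ pairs, exactly one has type $0$, and the number of type $r\ge1$ equals the value of counter $r$ after $j$ steps. For $j=0$ the live decoys have first cells $[M],\ldots,[M+N]$, so the invariant holds. If $\lambda_j$ is an increment or a reset, (R1) and (R3) preserve it. If $\lambda_j$ decrements $r$, there is a live decoy of type $r$ with $j-1$ pairs. Choose one, and let the blank in its extension by $\lambda_j\,*$ become $\stp$. All other live decoys have exactly one live extension, so the invariant is again preserved.

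A secret string with $j$ pairs and no $\stp$ is covered by the live decoy of type $0$. Consider one whose $j$-th pair ends in $\stp$. If $\lambda_j$ is a decrement, it is covered by the extension just chosen. Otherwise it is covered by applying (R2) to the live decoy of type $0$ with $j-1$ pairs.

It remains to cover the other unsafe prefixes. A secret string and its cover have equal outputs at corresponding occurrences of $b$ and $c$. This covers the prefixes ending in $b$ or $c$. Any other unsafe prefix is $ua^h$, where $u$ ends with a complete cell. If $t$ is the corresponding truncated decoy, then $ta^h\in S$ and $f(ta^h)=f(ua^h)$. \QEDA

The converse needs only weak public safety.

\begin{proposition}\label{prop:sound}
If $\mathcal G_{\mathcal M}$ has a $(k,\infty)$-admissible function $f$ that is privately safe and weakly publicly safe, then $\mathcal M$ has an $N$-run for some $N$.
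\end{proposition}

\emph{Proof:} \emph{Step 1: cells are mapped to cells.} By (C1), a round of $c$ emits only $c$'s, and a round of $a$ or $b$ emits only $a$'s and $b$'s. By (C2), any $K$ consecutive rounds emit at least one event.

Let $u\in R$ consist of $c^K$ followed by $p\ge1$ cells. Each maximal block of $u$ over $\{c\}$ or over $\{a,b\}$ has length at least $K$, so it emits a nonempty block of the same kind. Since $f(u)\in S$, the output consists of $f(c^K)\in c^+$ followed by $p$ cells, each emitted during the corresponding cell of $u$. The last block of $c$'s is nonempty but may be incomplete, and we disregard its length when comparing outputs. A cell $[m]$ becomes a cell $[m']$ with
\begin{equation}\label{eq:shrink}
m'\ge\lfloor m/K\rfloor .
\end{equation}
As $M/K>K$, a long cell never becomes short.

\emph{Step 2: the outputs are displays.} The second cell of $f(c^K\sh\lo)$ is not short, whereas the second cell of every decoy is. Therefore $f(c^K)=c^i$ for some $i\ge2K$. It follows that all secret strings and decoys are mapped to displays. Each code in a display has exactly one long cell. By Step 1, labels are thus preserved and blanks are replaced by labels. Moreover, by (C2), the output of every input beginning with $c^{2K}$ begins with $c^{i+1}$.

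\emph{Step 3: covers are decoys.} Let $[m_0]$ be the image of the first cell of the secret strings, and let $\lambda_j$ be the label that replaces their $j$-th blank. These are well defined because $f$ works online. The secret string $u$ with $j\ge1$ pairs that ends in $\theta\in\{\go,\stp\}$ has the output
\begin{equation}\label{eq:out}
c^i\,[m_0]\,\lo\,\code{\lambda_1\,\go\cdots\lambda_{j-1}\,\go\,\lambda_j\,\theta}.
\end{equation}
There is a safe $t$ such that $f(u)$ is a prefix of $f(t)$. The string $t$ is not in $c^*$, and by Step 2 it does not begin with $c^{2K}$. So it is a prefix of a truncated decoy followed by $a$'s. Distinct blocks of $c$'s in $f(t)$ come from distinct blocks of $c$'s in $t$. Hence $t$ has at least as many such blocks as $u$, and it enters the last block of $c$'s of its $j$-th pair. Cut $t$ at the end of that block, completing the block if necessary. The result is a decoy with $j$ pairs and output~\eqref{eq:out}.

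\emph{Step 4: counting.} Call a decoy with $j\ge0$ pairs \emph{live} if its output is $c^i[m_0]\lo\code{\lambda_1\,\go\cdots\lambda_j\,\go}$. By Step 3, live decoys exist for every $j$. Their labels are preserved, so $\lambda_1\lambda_2\cdots$ is a path of instructions from $q_0$, and no live decoy is at the dead end.

Let $\mu_j(r)$ be the number of live decoys of type $r$ with $j$ pairs. We have $\mu_0(0)\le1$ and $\mu_0(r)=0$ for $r\ge2$. By~\eqref{eq:shrink}, only finitely many first cells can become $[m_0]$, so $N=\mu_0(1)$ is finite.

Every live decoy with $j$ pairs extends one with $j-1$ pairs by a pair beginning with $\lambda_j$. Rules (R1)--(R4) give $\mu_j(0)\le1$. We claim that, for $r\ge1$,
\[
\mu_j(r)\le
\begin{cases}
\mu_{j-1}(r)+1&\text{if $\lambda_j$ increments $r$,}\\
\mu_{j-1}(r)-1&\text{if $\lambda_j$ decrements $r$,}\\
0&\text{if $\lambda_j$ resets $r$,}\\
\mu_{j-1}(r)&\text{otherwise.}
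\end{cases}
\]
Only the decrement does not follow directly from the rules. In that case, take the decoy given by Step 3 for $\theta=\stp$. It is not live, but its first $j-1$ pairs form a live decoy $t'$. Its last pair is $\lambda_j\,\stp$ or $\lambda_j\,*$. Rules (R2) and (R3) do not apply to a decrement, so it arises by (R4), and $t'$ has type $r$. Each decoy of type $r$ has just one extension by a pair beginning with $\lambda_j$. Thus $t'$ has no live extension, which proves the claim.

Now execute $\lambda_1\lambda_2\cdots$ from $(N,0,\ldots,0)$. By induction, counter $r$ is at least $\mu_j(r)$ after $j$ steps. A decrement of $r$ at step $j$ is enabled because $\mu_{j-1}(r)\ge1$. This is an $N$-run. \QEDA

\subsection{Undecidability and exact complexity}

We now combine the two sections.

\begin{theorem}\label{thm:undec}
For every fixed $k\in\mathbb N$, the problem $\PP(k,\infty)$ is undecidable, and it is complete for the recursively enumerable sets. This holds already for systems of three deterministic components over three events that have a privately safe admissible function.
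\end{theorem}

\emph{Proof:} The problem is recursively enumerable by Theorem~\ref{thm:upper}. By Propositions~\ref{prop:complete} and~\ref{prop:sound}, $\mathcal G_{\mathcal M}$ has a solution if and only if $\mathcal M$ has an $N$-run for some $N$. Lemma~\ref{lem:mayr} reduces the halting problem for two-counter machines~\cite{minsky} to this question. Finally, the function of Proposition~\ref{prop:complete}, with $N=0$ and every blank replaced by $\go$, is privately safe for every $\mathcal M$. \QEDA

\begin{theorem}\label{thm:ack}
For fixed $k,\ell\in\mathbb N$ with $\ell\ge(k+1)^2$, the problem $\PP(k,\ell)$ is \textsc{Ackermann}-complete. The problem $\PP(0,1)$ is \textsc{Ackermann}-complete already for one deterministic automaton over three events.
\end{theorem}

\emph{Proof:} Membership is Theorem~\ref{thm:upper}. For hardness, take a machine $\mathcal M$ as in Fact~\ref{fact:hard} and renumber its counters so that counter 1 is unused. It then has an $N$-run for some $N$ exactly when it has a $0$-run. The first statement follows from Propositions~\ref{prop:complete} and~\ref{prop:sound}.

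For the second statement, let $k=0$, so that $\sh=bc$ and $\lo=abc$, and take $G_2$ alone. Proposition~\ref{prop:complete} still gives a solution from a $0$-run. Conversely, let $f$ be a $(0,1)$-admissible solution for $G_2$. We turn it into a solution for $\mathcal G_{\mathcal M}$.

In every string of $R$, a $b$ can be followed only by $c$, and every $c$ outside the initial block follows a $b$. No string in $c^*b$ is safe. Also, before each round but the first, the input and the output end in the same event. Consider the two kinds of insertion that (C1) forbids in $\mathcal G_{\mathcal M}$.
\begin{itemize}
\item Suppose that $a$ or $b$ is inserted before a genuine $c$, and take the first such insertion on an input. The inserted event must be $b$. The previous event cannot be $b$, so the input so far is in $c^*$. The output then has a prefix in $c^*b$, which is impossible.
\item Suppose that $c$ is inserted before a genuine $a$ or $b$. The previous event is $a$ or $c$, and it must be $c$ because $ac$ never occurs. The factor $cc$ occurs only in the initial block. So this is the round of the first event other than $c$. Call such an insertion \emph{exceptional}.
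\end{itemize}
In a secret string the first event other than $c$ is $b$, and its one insertion must be $a$. Secret strings therefore have no exceptional insertion. Steps 1 and 2 of Proposition~\ref{prop:sound}, applied to them, give $f(c)=cc$. The output of every unsafe string thus begins with $cca$.

An output containing an exceptional insertion begins with $ccc$, so it covers nothing. Deleting all exceptional insertions keeps every output safe, since its initial block still has length at least two. The resulting function is a solution for $\mathcal G_{\mathcal M}$, and Proposition~\ref{prop:sound} applies. \QEDA

\begin{corollary}
For each $k$, no computable function of the system size bounds the least insertion length needed in solvable instances of $\PP(k,\infty)$. No primitive recursive function bounds the least number of states of a solution in solvable one-component instances of $\PP(0,1)$.
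\end{corollary}

\emph{Proof:} A bound of the first kind would let Theorem~\ref{thm:upper} decide $\PP(k,\infty)$. With a bound of the second kind, one could enumerate all admissible functions of that size and test the regular inclusions $f(L)\subseteq\Ls$ and $f(L\setminus\Ls)\subseteq f(\Ls)$ in primitive recursive time. This contradicts Theorem~\ref{thm:ack}. \QEDA

\begin{remark}
Modular insertion is essential for Theorem~\ref{thm:undec}. Drop (C1) and let $\ell=\infty$. The case $k=0$ is that of~\cite{ji18}. Let $k\ge1$. If $\Ls$ is infinite, choose an infinite string all of whose prefixes are safe. Inserting its $j$-th event and erasing the genuine one in round $j$ is PP-enforcing. If $\Ls$ is finite, insertions have bounded length, and Theorem~\ref{thm:upper} applies to the composed system.
\end{remark}

\begin{remark}
Theorems~\ref{thm:cert}--\ref{thm:ack} also hold for weak public safety. In Definition~\ref{def:crowd}, one allows the safe inner node to be a $Z$ node, and the lower bounds already use only the weak notion. The theorems also hold if insertions do not reset the count of erasures. In $T$ an insertion then leaves $j$ unchanged. Proposition~\ref{prop:complete} uses no erasures, and Proposition~\ref{prop:sound} covers the more permissive constraint.
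\end{remark}

\section{CONCLUSION}\label{sec:concl}

We studied deterministic edit functions with bounded consecutive erasures and modular insertion that are safe against both uninformed and informed intruders. Finite memory always suffices, and a solution can be found whenever one exists. Deciding existence is Ackermann-complete when a bound on insertions is given, and it is undecidable without one. In particular, no computable abstraction can reduce the unbounded problem to a decidable supervisory control problem.

The undecidability proof uses two domains that overlap without either containing the other, which requires three components. Example~\ref{ex:shift} shows that private and public enforceability already differ for two components. Whether $\PP(k,\infty)$ is decidable for two components remains open.

\end{document}
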